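# Pointwise Convergence and Divergence of Matching Pursuits

Claude

*Autonomous unpublished manuscript*

## Abstract

A matching pursuit in a complete dictionary always converges in energy. We study whether it also recovers the values of the signal. In any complete dictionary of an $L^2$ space, the expansion converges almost everywhere as soon as its coefficients satisfy $\sum|c_n|^2\log^2(n+2)<\infty$. In the dictionary of complex Gaussian Gabor atoms, it converges almost everywhere if $\int|\hat f(\omega)|^2\log^\beta(2+|\omega|)\,d\omega<\infty$ for some $\beta>2$. The exponent 2 is critical in both statements. We construct a continuous signal that satisfies both conditions with every exponent smaller than 2, and whose Gabor pursuit diverges almost everywhere when each atom is chosen optimally. The construction rests on a new result about Fourier series: for rearrangements of the trigonometric system, the Menshov–Rademacher theorem is sharp up to iterated logarithms.

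## 1 Introduction

An expansion is useful because it can be stopped. We keep its first terms and read their sum as a picture of the signal, expecting each detail of this picture to settle when more terms are added. A small error in energy does not guarantee this. The error may contain high and narrow peaks that move at each iteration and return indefinitely to every location.

For expansions in a fixed basis, this issue has a long history. Carleson [1] proved that the Fourier series of a square integrable function converges almost everywhere. Adaptive methods take the largest coefficients first, and the answer then depends upon the basis. Wavelet series summed in this way still converge almost everywhere (Tao [14]). Fourier series may diverge almost everywhere, even for continuous functions (Körner [8], [9]).

The matching pursuit of Mallat and Zhang [10] selects its atoms in a dictionary that contains both wavelet-like and Fourier-like waveforms. The selected atoms are not orthogonal, and each one depends upon all previous choices. Convergence in norm follows from an argument of Jones [5], and its worst-case rate has been studied in detail [2], [7]. We know of no corresponding theory of pointwise convergence for this dictionary. The purpose of this paper is to find the critical regularity at which pointwise convergence is lost.

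Section 2 shows that consecutive terms of any pursuit behave like orthogonal vectors. This extends to matching pursuits the theorem of Menshov [11] and Rademacher [12], that an orthogonal series converges almost everywhere if $\sum|c_n|^2\log^2 n<\infty$. Section 3 replaces this condition on the output of the algorithm by a condition on the signal. A logarithmic amount of smoothness is sufficient in the Gabor dictionary.

To prove that the exponent 2 cannot be lowered, we must first address a question on Fourier series that goes back to Ul'yanov [15]. How slowly may $V(n)$ grow, if $\sum|c_n|^2V(n)<\infty$ is to imply almost everywhere convergence for every ordering of the trigonometric system? The strongest negative result that we know is due to Karagulyan [6], and excludes $V(n)=o(\log n)$. Section 4 excludes $V(n)=o((\log n/\log\log n)^2)$, with a continuous function whose coefficients are taken in decreasing order.

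Section 5 proves that a Gabor pursuit with optimal choices follows such a series, although atoms of all scales are available to it. It follows that this pursuit diverges almost everywhere for a continuous signal of nearly critical regularity, and also for a generic signal of finite energy.

### Notations

We write $e(x)=e^{2\pi i x}$ and $\hat f(\omega)=\int f(t)e(-\omega t)\,dt$. The $L^2$ norm is $\|\cdot\|$. The letter $C$ denotes constants whose values may change.

A dictionary is a family $(g_\gamma)$ of unit vectors. It is complete if its linear span is dense. We set
$$\|h\|_*=\sup_\gamma|\langle h,g_\gamma\rangle|.$$
A matching pursuit of $f$ with optimality factor $\alpha\in(0,1]$ is any sequence such that $R^0f=f$ and
$$c_n=\langle R^nf,g_{\gamma_n}\rangle,\qquad |c_n|\ge\alpha\|R^nf\|_*,\qquad R^{n+1}f=R^nf-c_ng_{\gamma_n}.\tag{1}$$
The pursuit is called *exact* if $\alpha=1$. Its partial sums are $S_nf=f-R^nf$. One has $\|R^{n+1}f\|^2=\|R^nf\|^2-|c_n|^2$. For a complete dictionary, Theorem 1 of [10] states that $\|R^nf\|\to0$, so that
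$$\|R^nf\|^2=\sum_{k\ge n}|c_k|^2.\tag{2}$$

## 2 Pointwise Convergence in General Dictionaries

The Menshov–Rademacher argument uses orthogonality only to bound sums of consecutive terms. We prove such a bound for matching pursuits, by applying Jones's estimate [5] on both sides of the smallest coefficient. We include a weight, which is needed in Section 3.

Let $W$ be a positive self-adjoint operator whose domain contains the dictionary, and let $\|h\|_W=\|W^{1/2}h\|$. We say that $W$ is *admissible* if there are numbers $w_\gamma>0$ such that, for all $h$ and $\gamma$,
$$|\langle h,Wg_\gamma-w_\gamma g_\gamma\rangle|\le\frac{\alpha}{6}\,w_\gamma\|h\|_*.\tag{3}$$
The identity is admissible in every dictionary.

**Lemma 1** *If $W$ is admissible and $\|f\|_W<\infty$, then $\tau_n=\|R^nf\|_W^2$ is non-increasing, and for all $a<b$,*
$$\|R^af-R^bf\|_W^2\le\frac{10}{\alpha}(\tau_a-\tau_b).\tag{4}$$

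Proof: We apply (3) to $h=R^nf$ and to $h=g_{\gamma_n}$. With (1), this gives
$$\tau_n-\tau_{n+1}=2\,\mathrm{Re}\,\bar c_n\langle R^nf,Wg_{\gamma_n}\rangle-|c_n|^2\|g_{\gamma_n}\|_W^2\ge\Big(\frac53-\frac76\Big)w_{\gamma_n}|c_n|^2=\frac12w_{\gamma_n}|c_n|^2.$$
Let $m$ minimize $|c_k|$ over $a\le k<b$. For these $k$,
$$2|c_k|\,|\langle R^mf,Wg_{\gamma_k}\rangle|\le\frac{7}{3\alpha}w_{\gamma_k}|c_k||c_m|\le\frac{14}{3\alpha}(\tau_k-\tau_{k+1}).$$
Let $X=R^af-R^mf$ and $Y=R^mf-R^bf$. Expanding $\|R^mf+X\|_W^2$ and $\|R^mf-Y\|_W^2$ yields
$$\|X\|_W^2=\tau_a-\tau_m-2\,\mathrm{Re}\langle R^mf,WX\rangle\le\Big(\frac{14}{3\alpha}+1\Big)(\tau_a-\tau_m),$$
$$\|Y\|_W^2=\tau_b-\tau_m+2\,\mathrm{Re}\langle R^mf,WY\rangle\le\Big(\frac{14}{3\alpha}-1\Big)(\tau_m-\tau_b).$$
By the Cauchy–Schwarz inequality, $(\|X\|_W+\|Y\|_W)^2\le\frac{28}{3\alpha}(\tau_a-\tau_b)$. □

**Theorem 1** *Consider any matching pursuit in a complete dictionary of the $L^2$ space of a measure. If $\sum|c_n|^2\log^2(n+2)<\infty$, then $S_nf\to f$ almost everywhere. Moreover, with an absolute constant $C$,*
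$$\Big\|\sup_n|R^nf|\Big\|^2\le\frac C\alpha\sum_{n\ge0}|c_n|^2\log^2(n+2).\tag{5}$$

Proof: If $2^j\le n<2^{j+1}$, then $[2^j,n)$ is a disjoint union of at most $j$ dyadic intervals. Hence
$$|R^nf|^2\le(j+1)\Big(|R^{2^j}f|^2+\sum_{[a,b)}|R^af-R^bf|^2\Big),$$
where the sum is over all proper dyadic subintervals of $[2^j,2^{j+1})$ with integer endpoints. Lemma 1 with $W=I$, together with (2), gives
$$\int\max_{2^j\le n<2^{j+1}}|R^nf|^2\le(j+1)\sum_{k\ge2^j}|c_k|^2+\frac{10}{\alpha}j(j+1)\sum_{2^j\le k<2^{j+1}}|c_k|^2.$$
The sum over $j$ is bounded by the right side of (5). This proves (5), and shows that these maxima tend to zero almost everywhere. □

Over the class of all dictionaries, this theorem is optimal. If $(c_n)$ is square summable, $|c_n|$ is non-increasing and the series in (5) is infinite, Tandori [13] constructed an orthonormal system in which the expansion diverges almost everywhere. This expansion is an exact pursuit in any orthonormal basis that contains the system. However, the system is built for the purpose, and gives no information on time-frequency dictionaries.

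## 3 Regular Signals in the Gabor Dictionary

The Gabor dictionary of $L^2(\mathbf R)$ consists of the atoms
$$g_\gamma(t)=\frac1{\sqrt s}\,g\Big(\frac{t-u}{s}\Big)e(\xi t),\qquad g(t)=2^{1/4}e^{-\pi t^2},\tag{6}$$
for all $\gamma=(s,u,\xi)$ with $s>0$ and $u,\xi\in\mathbf R$. It is complete. The function $\gamma\mapsto\langle h,g_\gamma\rangle$ is continuous and vanishes at infinity when $h$ is an atom, and by density for all $h$. Exact pursuits therefore exist.

A pursuit may select very short atoms, and could thus transfer energy towards high frequencies. The next lemma, combined with Lemma 1, limits this transfer.

**Lemma 2** *For any $\alpha\in(0,1]$ and $\beta>2$, the Gabor dictionary has an admissible operator $W$ which is a Fourier multiplier, with a symbol $w(\omega)\ge1$ comparable to $\log^\beta(2+|\omega|)$.*

The proof is in Appendix A.

**Theorem 2** *Suppose that, for some $\beta>2$,*
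$$\int|\hat f(\omega)|^2\log^\beta(2+|\omega|)\,d\omega<\infty.\tag{7}$$
*Then every Gabor matching pursuit of $f$, with any optimality factor, converges to $f$ almost everywhere.*

Proof: We use a chaining argument, in which the energy replaces the iteration number. Let $W$ be given by Lemma 2, and normalize $f$ so that $\tau_0<1$. For $d\ge0$, let $\pi_d(n)$ be the smallest $m$ such that $\lfloor2^d\tau_m\rfloor=\lfloor2^d\tau_n\rfloor$. Then $\pi_0(n)=0$. For fixed $n$ and large $d$ we have $\tau_{\pi_d(n)}=\tau_n$, so $R^{\pi_d(n)}f=R^nf$ by (4). Hence
$$R^nf=f+\sum_{d\ge1}X_{d,n},\qquad X_{d,n}=R^{\pi_d(n)}f-R^{\pi_{d-1}(n)}f.\tag{8}$$
Since $\pi_d(n)$ determines $\pi_{d-1}(n)$, there are at most $2^d$ distinct functions $X_{d,n}$ for each $d$. By (4), $\|X_{d,n}\|_W^2\le C2^{-d}$.

We split $X_{d,n}=X'_{d,n}+X''_{d,n}$, where the first part has its frequencies in $|\omega|\le2^{d/2}$ and the second outside. Then
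$$\|X'_{d,n}\|_\infty\le C2^{d/4}\,2^{-d/2},\qquad\|X''_{d,n}\|^2\le Cd^{-\beta}2^{-d}.$$
It follows that $\|\sup_n|X''_{d,n}|\,\|\le Cd^{-\beta/2}$. Since $\beta>2$, the series $\sum_d\sup_n|X_{d,n}(t)|$ is finite almost everywhere.

For each $d$, the integer $\lfloor2^d\tau_n\rfloor$ is non-increasing in $n$, so $X_{d,n}$ is eventually independent of $n$. Dominated convergence in (8) proves that $R^nf(t)$ has a limit almost everywhere. This limit is zero because $\|R^nf\|\to0$. □

The theorem applies to all Sobolev spaces of positive order, and requires no decay in time.

## 4 Fourier Series in Decreasing Order

Almost everywhere divergence requires partial sums that are large on a set of substantial measure. Karagulyan [6] found rearrangements of $N$ exponentials for which the $L^2$ norm of the maximal partial sum grows like $\log N$. The corresponding bound in measure that he obtains is $\sqrt{\log N}$. We obtain $\log N/\log\log N$.

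We first work on a finite group. The building block is constant on the punctured lines of a finite plane, like the partial spread functions of Dillon [3]. On $\mathbf Z_Q^2$ we write $\Phi(z)=\sum_\xi\hat\Phi(\xi)e(\xi\cdot z/Q)$.

**Lemma 3** *For every large integer $L$, there exist an integer $Q\in[L^{2L},L^{3L}]$, a function $\Phi$ on $\mathbf Z_Q^2$, and integer labels $0\le r(\xi)<2Q$, with the following properties. One has $|\Phi|\le1$, $\hat\Phi(0)=0$ and $|\hat\Phi(\xi)|\in\{0,1/Q\}$. The partial sums*
$$\Phi_r(z)=\sum_{r(\xi)<r}\hat\Phi(\xi)\,e(\xi\cdot z/Q)$$
*satisfy $\max_{0\le r<2Q}|\Phi_r(z)|\ge L/8$, outside a proportion $O(1/L)$ of the points $z$.*

Proof: Let $p$ be a prime. Let $\ell_0,\dots,\ell_p$ be the lines through the origin of $\mathbf Z_p^2$, and let $\zeta=e(1/(p+1))$. We define
$$\phi_k(z)=\zeta^k\Big(\mathbf 1_{\ell_k}(z)-\frac1p\Big)=\frac{\zeta^k}{p}\sum_{\xi\in\ell_k^\perp\setminus\{0\}}e(\xi\cdot z/p).\tag{9}$$
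These functions have disjoint spectra. Their sum $U$ vanishes at the origin and equals $\zeta^\kappa$ on $\ell_\kappa\setminus\{0\}$. At a point $z\in\ell_\kappa\setminus\{0\}$,
$$\phi_\kappa(z)=\Big(1-\frac1p\Big)U(z),\qquad\sum_{k<\kappa}\phi_k(z)=-\frac1p\sum_{k<\kappa}\zeta^k=A(\kappa)U(z),\tag{10}$$
where
$$A(\kappa)=\frac{1-\zeta^{-\kappa}}{p(1-\zeta)},\qquad|A(\kappa)|\le1.$$
If $\kappa$ is uniformly distributed, the mean of $\mathrm{Im}\,A(\kappa)$ is $\frac1{2p}\cot\frac{\pi}{p+1}$. This tends to $\frac1{2\pi}$ when $p\to\infty$.

For large $L$, we can choose distinct primes $p_1,\dots,p_L$ in $[L^2,L^3]$. Let $Q$ be their product, and identify $\mathbf Z_Q^2$ with $\prod_j\mathbf Z_{p_j}^2$. We set
$$\Phi(z)=\prod_{j=1}^LU_j(z_j)=\sum_{(k_1,\dots,k_L)}\ \prod_{j=1}^L\phi_{j,k_j}(z_j).$$
The terms of this sum have disjoint spectra, and their non-zero Fourier coefficients have modulus $1/Q$. There are $\prod(p_j+1)\le2Q$ terms. We order them lexicographically, and label each frequency by the rank of its term, starting from 0. Frequencies outside the spectrum receive the label 0.

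All the $z_j$ are non-zero, except on a proportion at most $L^{-3}$ of the group. In that case, let $\kappa_j$ be the index of the line through $z_j$, and let $r$ be the rank of $(\kappa_1,\dots,\kappa_L)$. We group the preceding terms according to the first position $j$ at which they differ from this index. Equation (10) gives
$$\Phi_r(z)=\Phi(z)\sum_{j=1}^LA_j(\kappa_j)\prod_{l<j}\Big(1-\frac1{p_l}\Big),\qquad|\Phi(z)|=1.\tag{11}$$
The products in (11) belong to $[1-1/L,1]$, and the $\kappa_j$ are independent and uniform. For large $L$, the imaginary part of the sum has mean at least $L/7$ and variance at most $L$. Chebyshev's inequality finishes the proof. □

In equation (11), each plane adds a constant to the partial sum, and attenuates the later contributions only by the factor $1-1/p$. The contributions therefore accumulate linearly.

We now move this example to the circle, and encode its order in the moduli of the coefficients. The idea of forcing a bad order through these moduli is that of Körner [8]. For a periodic function $F=\sum a_\nu e(\nu t)$, we write
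$$F^\lambda(t)=\sum_{|a_\nu|>\lambda}a_\nu e(\nu t).$$

**Lemma 4** *There are constants $C_0\ge1$ and $c_0>0$ with the following property. Let $L$ be large, let $Q$ be given by Lemma 3, and let $M=Q^{110}$. There exist a polynomial $F(t)=\sum_{0<\nu<M^2}a_\nu e(\nu t)$ and a set $\mathcal T\subset[\frac1{2M},\frac2M]$ of at most $2Q$ thresholds such that:*

1. *$\|F\|_\infty\le C_0$, and each non-zero $|a_\nu|$ belongs to $[\frac1{2M},\frac1M]$;*
2. *$\big||a_\nu|-\lambda\big|\ge\frac1{2Q^3M}$ for all $\nu$ and all $\lambda\in\mathcal T$;*
3. *$\max_{\lambda\in\mathcal T}|F^\lambda|\ge L/20$ on a 1-periodic set $E$ with $|E\cap[0,1]|\ge c_0$.*

The proof is in Appendix B. In what follows, $V$ is a positive non-decreasing function on $[0,\infty)$ such that
$$V(x)=o\Big(\Big(\frac{\log x}{\log\log x}\Big)^2\Big)\qquad(x\to\infty).\tag{12}$$

**Theorem 3** *For any $V$ satisfying (12), there is a continuous periodic function $\varphi=\sum_{\nu\ge1}\hat\varphi(\nu)e(\nu t)$ such that $\sum|\hat\varphi(\nu)|^2V(\nu)<\infty$ and*
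$$\sup_{\lambda>0}|\varphi^\lambda(t)|=\infty\quad\text{almost everywhere.}$$

Proof: We apply Lemma 4 with integers $L_1<L_2<\cdots$, and index the resulting objects by $i$. Let $\rho_i=i/L_i$ and $N_i=M_i^{10}$, with $\rho_0=Q_0=N_0=1$. The bounds on $Q_i$ give $\log(2N_i)\le CL_i\log L_i$ and $\log\log(2N_i)\ge\log L_i$. Hence $V(2N_i)/L_i^2\to0$ as $L_i\to\infty$. We can thus choose the $L_i$ successively so that
$$C_0\rho_i\le2^{-i}Q_{i-1}^{-6},\qquad\rho_i\le\frac{\rho_{i-1}}2,\qquad Q_i>N_{i-1},\qquad\rho_i^2V(2N_i)\le2^{-i}.\tag{13}$$
We define
$$\varphi=\sum_{i\ge1}\varphi_i,\qquad\varphi_i(t)=\rho_iF_i(M_i^8t).\tag{14}$$
This series converges uniformly, and $\sum\|\varphi_i\|_\infty\le1$. The spectrum of $\varphi_i$ lies in $(N_{i-1},N_i)$, and its squared coefficients add up to at most $\rho_i^2$. The weighted series is therefore finite, by (13).

The intervals $[\rho_i/(2M_i),2\rho_i/M_i]$ are disjoint and move towards zero. For $\lambda\in\mathcal T_i$, we thus have
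$$\varphi^{\rho_i\lambda}(t)=\sum_{k<i}\varphi_k(t)+\rho_iF_i^\lambda(M_i^8t).$$
On $E_i'=\{t:M_i^8t\in E_i\}$, one of these sums has modulus at least $i/20-1$.

For any interval $I$, we have $|E_i'\cap I|\ge c_0|I|/2$ when $i$ is large. The set $\limsup E_i'$ satisfies the same inequality. By the Lebesgue density theorem, its complement has measure zero. □

Let us list the non-zero terms of $\varphi$ by decreasing modulus, and alternate them with the unused exponentials. The terms of $\varphi_i$ then have rank at most $2N_i$. We obtain an ordering of the trigonometric system, and a series with $\sum|c_n|^2V(n)<\infty$ that diverges almost everywhere. In the classical terminology, no function satisfying (12) is a Weyl multiplier for all rearrangements of this system.

## 5 Divergence of Gabor Matching Pursuits

Multiplying (14) by a Gaussian turns each exponential into a Gabor atom. It remains to prove that the pursuit removes these atoms essentially in decreasing order. Each selected atom is displaced by the others and leaves a small error, which the algorithm must later decompose. We do not follow these secondary iterations individually. Two energy estimates control their total effect.

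The first one shows that a pursuit eliminates a sparse component before it alters a component of low correlation. Its proof adapts the argument of DeVore and Temlyakov [2].

**Lemma 5** *Let $f=f_-+v+f_+$. Suppose that $f_-$ is a finite combination of atoms whose coefficients have $\ell^1$ norm at most $B>0$, and that $\|v\|_*\le\theta$ with $\theta>0$. In an exact pursuit of $f$, let $m$ be the first index such that $|c_m|<4\theta$. Then*
$$\|R^mf-v\|\le\max\Big(2\|f_+\|,\ \big(10\,\theta B\,\|f_-+f_+\|^{16}\big)^{1/18}\Big).\tag{15}$$

Proof: Let $r_k=R^kf-v$ and $B_k=B+\sum_{l<k}|c_l|$. For $k<m$,
$$\|r_{k+1}\|^2=\|r_k\|^2-|c_k|^2+2\,\mathrm{Re}\,\bar c_k\langle v,g_{\gamma_k}\rangle\le\|r_k\|^2-\tfrac12|c_k|^2.$$
We may assume that $\|r_m\|>2\|f_+\|$. The same inequality then holds for all $k\le m$. Since $r_k-f_+$ is a combination of atoms with $\ell^1$ norm at most $B_k$, we have $\|r_k\|^2\le B_k\|r_k\|_*+\|r_k\|\|f_+\|$. Hence
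$$\|r_k\|^2\le2B_k\|r_k\|_*\qquad(k\le m).\tag{16}$$
For $k<m$ we have $\|r_k\|_*\le2|c_k|$. It follows that
$$\|r_{k+1}\|^2\le\|r_k\|^2\,e^{-|c_k|/(8B_k)},\qquad B_{k+1}\le B_k\,e^{|c_k|/B_k}.$$
The product $\|r_k\|^{16}B_k$ is thus non-increasing. Finally $\|r_m\|_*\le5\theta$, and (16) gives
$$\|r_m\|^{18}\le10\,\theta B_m\|r_m\|^{16}\le10\,\theta B\|r_0\|^{16}.\qquad\square$$

The second estimate shows that an exact pursuit acts as a thresholding on well separated atoms. The perturbation only needs to be small in energy. It may be much larger than each individual coefficient.

**Lemma 6** *Let $(h_\nu)_{\nu\in\Lambda}$ be a finite family of atoms, and let $0<\mu<1/|\Lambda|$. Suppose that for each $\gamma$, the inequality $|\langle g_\gamma,h_\nu\rangle|>\mu$ holds for at most one $\nu$. Let*
$$x=\sum_\nu b_\nu h_\nu+d_0,\qquad|b_\nu|\le A,\qquad\eta=\mu\sum_\nu|b_\nu|.$$
*Let $\lambda,\delta>0$ satisfy $\big||b_\nu|-\lambda\big|\ge\delta$ for all $\nu$, and $\eta\le\min(\lambda,\delta/2)$. In an exact pursuit of $x$, let $n$ be the first index such that $|c_n|<\lambda$. Then*
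$$\Big\|R^nx-\sum_{|b_\nu|<\lambda}b_\nu h_\nu\Big\|\le\Big(1+\frac{5A}{\delta}\Big)\sigma,\qquad\sigma^2=\|d_0\|^2+\frac{5\eta}{\lambda}\|x\|^2.\tag{17}$$

The proof is in Appendix C. We now combine both lemmas with the polynomial of Lemma 4.

**Lemma 7** *Let $L$ be large, $0<\rho\le1$ and $v(t)=\rho\,g(t)F(M^8t)$. Let $f=f_-+v+f_+$, where $f_-$ is a finite combination of Gabor atoms whose coefficients have $\ell^1$ norm at most $Q$. Suppose that $\|f_+\|\le Q^{-6}$ and $\|f_-\|+\|v\|+\|f_+\|\le1$. For every exact Gabor pursuit of $f$ and every $\lambda\in\mathcal T$, there is an index $n$ such that*
$$\big\|S_nf-f_--\rho\,g\,F^\lambda(M^8\,\cdot)\big\|\le34\,Q^{-3}.\tag{18}$$

Proof: Let $h_\nu(t)=g(t)e(M^8\nu t)$ for $0<\nu<M^2$. For $\gamma=(s,u,\xi)$, let $y=s/\sqrt{1+s^2}$ and $D=|\xi-M^8\nu|$. If $D>0$, a Gaussian integral gives
$$|\langle g_\gamma,h_\nu\rangle|^2\le\Big(\int|\hat g_\gamma||\hat h_\nu|\Big)^2=\frac{2s}{1+s^2}\,e^{-2\pi y^2D^2}\le2y\,e^{-2\pi y^2D^2}\le\frac1{2D}.$$
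We have $D\ge M^8/2$ for all $\nu$ but at most one. The separation hypothesis of Lemma 6 thus holds with $\mu=M^{-4}$. For $b_\nu=\rho a_\nu$ we can take $A=\rho/M$, and $\eta\le\rho M^{-3}$. In particular $\|v\|_*\le2\rho/M$.

We apply Lemma 5 with $\theta=2\rho/M$ and $B=Q$. Since $(20Q/M)^{1/18}\le Q^{-6}$, there is an index $m$ such that $R^mf=v+d_0$ with $\|d_0\|\le2Q^{-6}$.

The subsequent iterations form an exact pursuit of $x=R^mf$, and $\|x\|\le1$. We apply Lemma 6 with the threshold $\rho\lambda$ and with $\delta=\rho/(2Q^3M)$. Here $A/\delta=2Q^3$ and $\sigma^2\le4Q^{-12}+10M^{-2}\le9Q^{-12}$. We obtain an index $n$ at which $R^nf$ is within $33\,Q^{-3}$ of $v-\rho gF^\lambda(M^8\,\cdot)$. Subtracting from $f$ proves (18). □

**Theorem 4** *Let $V$ satisfy (12). There is a continuous signal $f$ such that*
$$|f(t)|\le g(t),\qquad\int|\hat f(\omega)|^2V(|\omega|)\,d\omega<\infty,$$
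*and such that every exact Gabor pursuit of $f$ satisfies*
$$\sum_n|c_n|^2V(n)<\infty\qquad\text{and}\qquad\sup_n|S_nf(t)|=\infty\ \text{ almost everywhere.}$$
*Moreover, there is a dense $G_\delta$ subset of $L^2(\mathbf R)$ on which every exact Gabor pursuit is unbounded almost everywhere.*

The proof is in Appendix D. The signal is $f=g\varphi$, where $\varphi$ is defined by (14).

We may take $V(x)=\log^2x/(\log\log x)^3$ for large $x$. The same signal then satisfies (7) and $\sum|c_n|^2\log^\beta(n+2)<\infty$ for all $\beta<2$. An exact pursuit satisfies (1) for every $\alpha$. Hence, whatever the optimality factor, the exponent 2 cannot be lowered in Theorem 2, nor in Theorem 1 restricted to the Gabor dictionary.

## 6 Conclusion

A Gabor matching pursuit recovers almost every value of a signal that has slightly more than two logarithmic orders of smoothness, in the sense of (7). With slightly less, the exact pursuit may recover almost no value, although the signal is continuous and well localized. Up to iterated logarithms, the Gabor dictionary then behaves as badly as the worst orthonormal basis.

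Three questions are left open. We have not decided the case $\beta=2$ of Theorem 2. A factor $(\log\log n)^2$ separates the weight of Theorem 1 from those excluded by Theorems 3 and 4. Finally, our divergence proof uses the exact choice of atoms. When $\alpha<1$, it does not exclude that a particular choice function yields almost everywhere convergence for all signals.

## Appendix A: Proof of Lemma 2

Let $H_\lambda$ be the Fourier multiplier $e^{-\pi\lambda\omega^2}$. For a constant $K\ge2$ to be chosen, we set $b_j=(K+j)^{\beta-1}$ and
$$W=K^\beta I+\sum_{j\ge0}b_j\,(I-H_{4^{-j}}).$$
The factor $1-e^{-\pi4^{-j}\omega^2}$ belongs to $[1-e^{-\pi},1]$ if $2^j\le|\omega|$, and is always at most $\pi4^{-j}\omega^2$. The symbol of $W$ is therefore comparable to $\log^\beta(2+|\omega|)$.

For $\gamma=(s,u,\xi)$, let $\Omega=|\xi|+1/s$, and let $l\ge0$ be the smallest integer such that $2^l\ge\Omega$. We define
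$$w_\gamma=K^\beta+\sum_{j<l}b_j\ \ge\ \frac1\beta(K+l-1)^\beta,$$
so that
$$Wg_\gamma-w_\gamma g_\gamma=-\sum_{j<l}b_jH_{4^{-j}}g_\gamma+\sum_{j\ge l}b_j(I-H_{4^{-j}})g_\gamma.\tag{19}$$

A product of Gaussians is a Gaussian. Thus $H_\lambda g_\gamma$ is a multiple of the atom with parameters $s'=\sqrt{s^2+\lambda}$, $u'=u$ and $\xi'=\xi s^2/(s^2+\lambda)$. This atom satisfies $\Omega'\le\Omega$. With $y^2=s^2\lambda/(s^2+\lambda)$, we compute
$$\|H_\lambda g_\gamma\|^2=\lambda^{-1/2}\,y\,e^{-2\pi\xi^2y^2}\le\lambda^{-1/2}\min\big(s,|\xi|^{-1}\big)\le\frac{2}{\lambda^{1/2}\,\Omega}.$$
If $0\le j<l$, then $\Omega>2^{l-1}$, and we obtain
$$|\langle h,H_{4^{-j}}g_\gamma\rangle|\le2\cdot2^{(j-l)/2}\,\|h\|_*.\tag{20}$$

Let $D$ be the Fourier multiplier $\omega$. Let $U_\gamma$ be the unitary dilation, translation and modulation that maps $g$ to $g_\gamma$ in (6). It maps atoms to atoms, up to a phase. A Schwartz function $\psi$ has the window Fourier expansion
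$$\psi=\iint\langle\psi,g_{(1,u,\xi)}\rangle\,g_{(1,u,\xi)}\,du\,d\xi,$$
with integrable coefficients. Hence $|\langle h,U_\gamma\psi\rangle|\le C_\psi\|h\|_*$ for all $\gamma$. Since
$$D^2g_\gamma=U_\gamma\big(\xi^2g+2\xi s^{-1}Dg+s^{-2}D^2g\big),$$
we get $|\langle h,D^2g_\gamma\rangle|\le C\Omega^2\|h\|_*$.

We now write $I-H_\lambda=\pi\int_0^\lambda D^2H_\mu\,d\mu$. Each $H_\mu g_\gamma$ is an atom with $\Omega'\le\Omega$, multiplied by a constant of modulus at most 1. For $j\ge l$, this yields
$$|\langle h,(I-H_{4^{-j}})g_\gamma\rangle|\le C\,4^{l-j}\,\|h\|_*.\tag{21}$$

Finally, $b_j\le(K+l)^{\beta-1}(1+|j-l|)^{\beta-1}$. Inserting (20) and (21) in (19) gives
$$|\langle h,Wg_\gamma-w_\gamma g_\gamma\rangle|\le C_\beta(K+l)^{\beta-1}\|h\|_*\le\frac{C'_\beta}{K}\,w_\gamma\|h\|_*,$$
where the constants do not depend upon $K$. Condition (3) holds for $K\ge6C'_\beta/\alpha$. □

## Appendix B: Proof of Lemma 4

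We first modify the function $\Phi$ of Lemma 3, by multiplying $\hat\Phi(\xi)$ by $1-r(\xi)Q^{-3}$. Let $\Psi$ be the result, and let $\Psi_r$ be its partial sums. There are at most $Q^2$ coefficients, so
$$\|\Psi-\Phi\|_\infty\le\frac2Q,\qquad\|\Psi_r-\Phi_r\|_\infty\le\frac2Q,\qquad\|\Psi_r\|_\infty\le Q.\tag{22}$$

To interpolate $\Psi$ without changing the relative moduli of its coefficients, we use the chirp
$$P(t)=\frac1{\sqrt{QM}}\sum_{0\le\nu<M}e\Big(\nu t-\frac{\nu^2}{2QM}\Big).$$
We recall two classical bounds for a sum $\sum e(\psi(\nu))$ over an interval of length $M$ (Theorems 2.1 and 2.2 of [4]).

- If $\psi'$ is monotone and stays at distance at least $d>0$ from the integers, the sum is $O(1/d)$.
- If $|\psi''|$ equals a constant $\kappa>0$, the sum is $O(M\kappa^{1/2}+\kappa^{-1/2})$.

Here $\psi'$ takes its values in $[t-1/Q,t]$, and $\kappa=1/(QM)$. If $d(t)$ is the distance from $t$ to $[0,1/Q]+\mathbf Z$, we obtain
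$$|P(t)|\le C\min\Big(1,\frac1{\sqrt{QM}\,d(t)}\Big).\tag{23}$$
Among the $Q$ points $t-k/Q$, all but at most three satisfy $d\ge1/Q$. Hence $\sum_{k=0}^{Q-1}|P(t-k/Q)|\le C$.

For $z=(z_1,z_2)\in\mathbf Z_Q^2$, let $P_z(t)=P(t-z_1/Q)\,P(Mt-z_2/Q)$. For a function $G$ on $\mathbf Z_Q^2$, we define
$$TG(t)=\sum_zG(z)P_z(t).$$
Then $\|TG\|_\infty\le C\|G\|_\infty$. The frequencies of $TG$ are the integers $\nu_1+M\nu_2$, with $0\le\nu_1,\nu_2<M$. The corresponding coefficient is $\frac QM\hat G(\nu_1,\nu_2)$, multiplied by a phase that does not depend upon $G$.

We set $F=T\Psi$. Its constant coefficient vanishes. Its non-zero coefficients have the moduli $(1-rQ^{-3})/M$, where $r$ is the label of $(\nu_1,\nu_2)$ modulo $Q$. The thresholds are
$$\lambda_r=\frac{1-(r-\frac12)Q^{-3}}{M},\qquad0\le r<2Q.$$
Properties 1 and 2 follow, and $F^{\lambda_r}=T\Psi_r$.

To prove property 3, let $z(t)=(\lfloor Qt\rfloor,\lfloor QMt\rfloor)$ modulo $Q$. Since $Q$ divides $M$, this point is uniformly distributed on $\mathbf Z_Q^2$ when $t$ is uniform on $[0,1]$. We say that $t$ is regular if $t$ and $Mt$ are both at distance at least $Q^{-2}$ from $Q^{-1}\mathbf Z$. The other points of $[0,1]$ have measure at most $4/Q$. For regular $t$, the bound (23) gives
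$$\sum_{z\ne z(t)}|P_z(t)|\le CQ^3(QM)^{-1/2}\le Q^{-2}.\tag{24}$$

By Parseval's formula, $\int_0^1|P_z|^2=Q^{-2}$. The function $\sum_z|P_z|^2$ thus has mean 1, and it is bounded by an absolute constant $C_1$. It is at least $1/2$ on a subset of $[0,1]$ of measure at least $1/(2C_1)$. At the regular points of this subset, (24) implies $|P_{z(t)}(t)|\ge1/2$.

We also remove the points $t$ for which $z(t)$ is exceptional in Lemma 3. For large $L$, the remaining set has measure at least $c_0=1/(4C_1)$. On this set, (22) and (24) give
$$\max_r|T\Psi_r(t)|\ge\frac12\Big(\frac L8-\frac2Q\Big)-\frac1Q\ge\frac L{20}.\qquad\square$$

## Appendix C: Proof of Lemma 6

Distinct atoms $h_\nu$ have inner products of modulus at most $\mu$. Their Gram matrix thus has norm at most 2, so
$$\Big\|\sum y_\nu h_\nu\Big\|^2\le2\sum|y_\nu|^2,\qquad\sum|\langle d,h_\nu\rangle|^2\le2\|d\|^2.\tag{25}$$
At iteration $k$, we choose $\nu_k$ such that $|\langle g_{\gamma_k},h_\nu\rangle|\le\mu$ for all $\nu\ne\nu_k$. We define
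$$\Lambda_0=\Lambda,\qquad\Lambda_{k+1}=\Lambda_k\setminus\{\nu_k\},\qquad d_k=R^kx-\sum_{\nu\in\Lambda_k}b_\nu h_\nu.$$
We show that the error $d_k$ cannot grow significantly, and that it decreases whenever an atom is removed too early.

Fix $k<n$. Let $h=h_{\nu_k}$. Let $b=b_{\nu_k}$ if $\nu_k\in\Lambda_k$, and $b=0$ otherwise. We set
$$y=d_k+bh=R^kx-\sum_{\nu\in\Lambda_{k+1}}b_\nu h_\nu,\qquad z=\langle d_k,h\rangle.$$
Then $d_{k+1}=y-c_kg_{\gamma_k}$ and $|\langle y,g_{\gamma_k}\rangle-c_k|\le\eta$. Since the pursuit is exact,
$$|b+z|=|\langle y,h\rangle|\le c',\qquad\text{where }c'=|c_k|+\eta.$$
Using $\|y\|^2=\|d_k\|^2+|b+z|^2-|z|^2$ and $\eta\le\lambda\le|c_k|$, we obtain
$$\|d_{k+1}\|^2\le\|y\|^2-|c_k|^2+2\eta|c_k|\le\|d_k\|^2-\big(c'^2-|b+z|^2+|z|^2\big)+5\eta|c_k|.$$
The term in parentheses is at least
$$(c'-|b+z|)^2+|z|^2\ge\tfrac12\big(c'-|b+z|+|z|\big)^2\ge\tfrac12\big(|c_k|-|b|\big)_+^2.$$
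We sum over $k<n$, and use $\sum_{k<n}|c_k|\le\|x\|^2/\lambda$. This gives $\|d_n\|\le\sigma$. Each index with $|b_\nu|<\lambda$ that has been removed contributes at least $\delta^2/2$ to the decrease. There are thus at most $2\sigma^2/\delta^2$ such indices.

Conversely, suppose that $\nu\in\Lambda_n$ and $|b_\nu|>\lambda$. Since $|\langle R^nx,h_\nu\rangle|\le|c_n|<\lambda$, we have $|\langle d_n,h_\nu\rangle|\ge\delta-\eta\ge\delta/2$. By (25), there are at most $8\sigma^2/\delta^2$ such indices.

The sets $\Lambda_n$ and $\{\nu:|b_\nu|<\lambda\}$ therefore differ by at most $10\sigma^2/\delta^2$ elements. By (25), the corresponding sums differ in norm by at most $\sqrt{20}\,A\sigma/\delta$. Adding $\|d_n\|$ proves (17). □

## Appendix D: Proof of Theorem 4

Let $f=g\varphi=\sum f_i$, with $f_i=g\varphi_i$ and $\varphi_i$ given by (13) and (14). This signal is continuous and $|f|\le g$. Moreover $\|f_i\|\le C_0\rho_i$, so $\sum\|f_i\|\le1$. The sum $f_1+\dots+f_i$ is a finite combination of atoms whose coefficients have $\ell^1$ norm at most $M_i$.

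**Divergence.** For each $i$, we apply Lemma 7 to
$$f_-=\sum_{k<i}f_k,\qquad v=f_i,\qquad f_+=\sum_{k>i}f_k.$$
Its hypotheses follow from (13). For $\lambda\in\mathcal T_i$, let $\varepsilon_{i,\lambda}$ be the function whose norm is bounded in (18). Then
$$\sum_i\sum_{\lambda\in\mathcal T_i}\|\varepsilon_{i,\lambda}\|^2\le C\sum_iQ_i^{-5}<\infty,$$
so $\max_\lambda|\varepsilon_{i,\lambda}(t)|\to0$ almost everywhere. For almost every $t\in E_i'$,
$$\sup_n|S_nf(t)|\ge g(t)\Big(\frac i{20}-1\Big)-\max_\lambda|\varepsilon_{i,\lambda}(t)|.$$
Almost every $t$ belongs to infinitely many sets $E_i'$, as shown in the proof of Theorem 3. The partial sums are therefore unbounded almost everywhere.

**Regularity of the signal.** We have $\hat f(\omega)=\sum_\nu\hat\varphi(\nu)g(\omega-\nu)$. The Cauchy–Schwarz inequality gives
$$|\hat f(\omega)|^2\le C\sum_\nu|\hat\varphi(\nu)|^2g(\omega-\nu).$$
Let $0<\nu\le N_i$. We separate the regions $|\omega-\nu|\le N_i$ and $|\omega-\nu|>N_i$, and use $V(x)\le C\log^2(2+x)$ on the second one. This yields
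$$\int g(\omega-\nu)V(|\omega|)\,d\omega\le CV(2N_i)+C.$$
Hence $\int|\hat f|^2V(|\omega|)\,d\omega\le C\sum_i\rho_i^2\,(V(2N_i)+1)$, which is finite by (13).

**Decay of the coefficients.** Let $N_i\le n<N_{i+1}$, with $i\ge1$. We apply Lemma 5 with
$$f_-=f_1+\dots+f_i,\qquad v=0,\qquad\theta=n^{-1/2},\qquad B=M_i\le n^{1/10}.$$
The stopping index $m$ satisfies $16\theta^2m\le\|f\|^2\le1$, so $m\le n$. Since $\|f_+\|\le2C_0\rho_{i+1}$, we get
$$\|R^nf\|\le4C_0\rho_{i+1}+2n^{-1/45}.\tag{26}$$
We call $n$ early if $n^{-1/45}\ge\rho_{i+1}$, and late otherwise.

By (2) and (26), the early indices in $[2^j,2^{j+1})$ carry an energy at most $C2^{-2j/45}$. Their total contribution to $\sum|c_n|^2V(n)$ is thus finite. The late indices in $[N_i,N_{i+1})$ carry an energy at most $C\rho_{i+1}^2$. They contribute at most $C\rho_{i+1}^2V(N_{i+1})\le C2^{-i}$. The series therefore converges.

**Generic divergence.** Let $i\ge1$, and let $f_-$ be a finite combination of atoms with $\|f_-\|<1/2$. Consider the integers $L\ge i$ that are large enough for Lemma 7, and for which

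- the coefficients of $f_-$ have $\ell^1$ norm at most $Q$;
- $\|f_-\|_\infty\le L^{1/4}$;
- $C_0L^{-1/2}+Q^{-6}\le1/2$.

Let $v$ be the function of Lemma 7 with $\rho=L^{-1/2}$. Let $O_i$ be the union, over all such $f_-$ and $L$, of the open balls with center $f_-+v$ and radius $Q^{-6}$. Since $\|v\|\to0$ as $L\to\infty$, the open set $O_i$ is dense in the ball $\|f\|<1/2$.

Let $f\in\bigcap_iO_i$, and fix an exact pursuit of $f$. For each $i$, Lemma 7 applies with some $L_i\ge i$. As above, $\sum Q_i^{-5}<\infty$, so the errors tend to zero almost everywhere. For almost every $t$, there are then infinitely many $i$ such that
$$\sup_n|S_nf(t)|\ge\frac1{20}\,g(t)L_i^{1/2}-L_i^{1/4}-o(1).$$
The pursuit is thus unbounded almost everywhere.

The signals of norm less than $1/2$ for which this conclusion fails form a meager set. The conclusion is invariant under multiplication of $f$ by a non-zero scalar, so it fails only on a meager subset of $L^2(\mathbf R)$. Baire's theorem finishes the proof. □
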